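# I-PROJECTION ONTO ISOTONIC CONES AND POLYMATROIDS WITH SMALL RELATIVE ERROR IN EVERY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the I-projection of a positive probability vector when all partial sums of finitely many nonnegative linear statistics are bounded above by a submodular function or below by a supermodular function. This includes log-linear models restricted by arbitrary partial orders, where there may be exponentially many inequalities. We propose an iterative scaling procedure which either detects inconsistency or satisfies every inequality within a factor $1\pm\varepsilon$. For consistent constraints, the divergence of its output is at most $\varepsilon$ plus $1+\varepsilon$ times the minimum. In exact arithmetic it takes $O(\varepsilon^{-1}\log^5(N/\varepsilon))$ rounds, where $N$ bounds the numbers of cells and statistics and the range of the data. A round consists of matrix-vector products and subproblems involving only one of the set functions. For partial orders the scaling factors come from bounded least squares isotonic regressions.

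*Key words and phrases:* I-projection, isotonic cone, iterative scaling, log-linear models, polymatroid, relative error.

## 1. Introduction

Let $P$ be the set of probability vectors in $R^k$, and let $\pi\in P$ be positive. The I-projection of $\pi$ onto a nonempty closed convex set $D\subset P$ is the unique $\hat\pi\in D$ minimizing

$$I(p\mid\pi)=\sum_{i=1}^k p_i\log(p_i/\pi_i).$$

Given coefficients $a_{ij}\ge0$, write

$$w_j(p)=\sum_{i=1}^k a_{ij}p_i,\qquad w_S(p)=\sum_{j\in S}w_j(p).$$

Darroch and Ratcliff (1972) computed $\hat\pi$ by iterative scaling when the $w_j(p)$ are prescribed, and Dykstra (1985) treated intersections of convex sets. Gao and Shi (2003) showed that one isotonic regression inside each scaling step handles a whole family of inequalities on the sums $w_S(p)$. They proved convergence for simple orders and pointed to general partial orders. They gave no rate, and their report of fast convergence excludes tables with very small cells.

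We ask whether scaling and isotonic regression can fit all the inequalities, including those on rare events, in a number of steps that hardly depends on the table or the order. For rare events the error must be measured relative to the right-hand side.

Let $E$ and $V$ be disjoint finite index sets. Let $f$ be nondecreasing and submodular on the subsets of $E$, and let $g$ be nonnegative and supermodular on the subsets of $V$, with $f(\emptyset)=g(\emptyset)=0$. We study

$$D=\{p\in P;\ w_S(p)\le f(S)\ \ (S\subset E),\quad w_S(p)\ge g(S)\ \ (S\subset V)\}.\tag{1.1}$$

Several such systems combine into one by taking disjoint unions of the index sets and adding the set functions. Isotonic cones are put in this form in Section 3.

The closest quantitative results concern explicitly listed inequalities with nonnegative coefficients, a subject begun in the parallel setting by Luby and Nisan (1993). Up to logarithms, Young (2001) and Mahoney *et al.* (2016) reach relative error $\varepsilon$ for mixed upper and lower bounds in $\varepsilon^{-4}$ and $\varepsilon^{-3}$ rounds. Boob *et al.* (2019) need $\varepsilon^{-1}$ times a width parameter. Diakonikolas and Kornowski (2026) obtain $\varepsilon^{-1}$ without that factor for pure packing and covering programs. Applied directly to (1.1), these methods would have to process exponentially many rows. Among implicit systems, Blikstad and Tu (2025) approximate the unweighted intersection of two matroids in about $\varepsilon^{-2}$ rounds, with a cheaper subproblem than ours. We obtain order $\varepsilon^{-1}$, up to logarithms, for the whole class (1.1), together with the divergence objective.

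For a vector $b$ put $b(S)=\sum_{j\in S}b_j$. The base polytopes are

$$B(f)=\{b;\ b(S)\le f(S)\text{ for all }S,\ b(E)=f(E)\},$$
$$B(g)=\{b;\ b(S)\ge g(S)\text{ for all }S,\ b(V)=g(V)\}.$$

A set is *tight* for $b$ if its inequality is an equality. For disjoint $T,Y$ and for $u\ge0$, let

$$f(T;Y)=f(T\cup Y)-f(Y),\qquad f[u]=\int_0^\infty f(\{j;u_j>\tau\})\,d\tau,$$

and use the same notation for $g$. The following facts are standard (see Fujishige (2005)).

LEMMA 1.1. (i) *As $Y$ grows, $f(T;Y)$ is nonincreasing and $g(T;Y)$ is nondecreasing.*

(ii) *Bases are nonnegative. The tight sets of a base are closed under union and intersection. For every chain of sets there is a base for which all its members are tight.*

(iii) *$f[u]=\max_{b\in B(f)}\langle b,u\rangle$ and $g[u]=\min_{b\in B(g)}\langle b,u\rangle$. A base is optimal if and only if every set $\{u>\tau\}$, $\tau\ge0$, is tight.*

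Append to each of $E$ and $V$ an index with $a_{ij}\equiv1$, and add 1 to $f$ and $g$ on the sets containing it. This records the condition $\sum p_i=1$ and leaves $D$ unchanged. Throughout we assume that $N\ge3$ satisfies

$$k,\ |E|+|V|,\ a_{ij},\ \log(1/\pi_i)\le N,\qquad \max_i a_{ij}\ge1/N,\qquad f(\{j\})\ge1/N\tag{1.2}$$

for all relevant $i,j$. Nothing is assumed about the interior of $D$. Put

$$d(a\mid b)=a\log(a/b)-a+b,\qquad F(z)=\sum_i d(z_i\mid\pi_i).$$

Then $F$ is convex and nonnegative, and it equals $I(\cdot\mid\pi)$ on $P$.

LEMMA 1.2. *Let $D\ne\emptyset$, $0<\delta\le N^{-5}$, $x_i=\max(\hat\pi_i,\delta)$ and $f_+=(1+1/N)f$. Then $\sum x_i\le2$ and*

$$w_S(x)\le f_+(S)\ \ (S\subset E),\qquad w_S(x)\ge g(S)\ \ (S\subset V),$$
$$F(x)\le I(\hat\pi\mid\pi)+N^{-3}\le N+1.$$

PROOF. Passing from $\hat\pi$ to $x$ increases each $w_j$ by at most $kN\delta\le N^{-3}$. For nonempty $S\subset E$ it therefore increases $w_S$ by at most $N^{-2}\le f(S)/N$. Each term of $F$ increases by at most $\delta\log(1/\pi_i)$. Finally, $I(\hat\pi\mid\pi)\le\max_i\log(1/\pi_i)$. $\square$

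The algorithm and the main theorem are given in Section 2, and order restricted estimation is treated in Section 3.

## 2. The proposed algorithm

Set

$$L=\lceil5\log N\rceil\ge6,\quad \delta=e^{-L},\quad J=3L,\quad \Gamma=J+1,$$
$$\gamma=N^3,\quad M_1=16L\Gamma,\quad M_2=40L\Gamma^2.$$

The algorithm keeps a vector $z$ with $z_i\ge\delta$. Each $j\in E\cup V$ has a *level* $\Lambda_j\in\{1,\dots,J\}$, a *balance* $v_j\ge0$ and a *counter* $c_j\ge0$. The current levels determine

$$y_j=e^{\Lambda_j},\qquad s_i=\gamma+\sum_jy_ja_{ij},$$
$$E_l=\{j\in E;\Lambda_j>l\},\qquad V_l=\{j\in V;\Lambda_j>l\}.$$

Let $\sigma_j=1$ on $E$ and $\sigma_j=-1$ on $V$.

The balances carry discrepancies forward so that later iterates can cancel them. What cannot be carried is written off and recorded in the counters. A large counter raises the level of its index, and hence its weight in the scaling.

We first define the operation that generalizes isotonic regression. Let

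$$\theta(\lambda)=e^\lambda-1,\qquad \chi(\lambda)=\int_0^\lambda\tau e^\tau d\tau,\qquad \omega(\lambda)=\int_0^\lambda(J-\tau)e^\tau d\tau .$$

These functions act on vectors coordinatewise. For scalars $X>0$ and $b\ge0$ put

$$\psi_j(X,b)=\max_{0\le\lambda\le\Lambda_j}
\begin{cases}\theta(\lambda)(X-b)-b\chi(\lambda),&j\in E,\\ \theta(\lambda)(b-X)+b\omega(\lambda),&j\in V.\end{cases}\tag{2.1}$$

Write $[\cdot]_j$ for truncation to $[0,\Lambda_j]$, and let $X/0=\infty$. At $(X_j,b_j)$, the unique maximizer $\lambda_j$ and the amount $o_j$ to be written off are

$$\begin{aligned}
\lambda_j&=[X_j/b_j-1]_j,& o_j&=\{X_j-(1+\Lambda_j)b_j\}_+ &&(j\in E),\\
\lambda_j&=[\Gamma-X_j/b_j]_j,& o_j&=\{b_j-X_j/(\Gamma-\Lambda_j)\}_+ &&(j\in V).
\end{aligned}\tag{2.2}$$

An *allocation* of a positive vector $X$ is a vector $b$ attaining

$$G(X)=\min\Big\{\sum_j\psi_j(X_j,b_j);\ b\in B(f_+)\times B(g)\Big\},\tag{2.3}$$

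chosen among the minimizers so as to minimize $\sum_{j\in V}o_j^2/X_j$. It exists by compactness.

*Algorithm for* (1.1)

Start from $z_i=\delta$, $\Lambda_j=1$ and $v_j=c_j=0$. For $m=1,\dots,n$ do the following.

step$(m,1)$: Carry out stages $l=1,\dots,J-1$ in this order. At stage $l$, let $T^+$ maximize

$$c(T)+\Gamma w_T(z)-M_1f_+(T;E_l)\quad\text{over } T\subset\{j\in E;\Lambda_j=l\},\tag{2.4}$$

and let $T^-=\{j\in V;\Lambda_j=l,\ c_j\ge M_2\}$. On $T^+\cup T^-$, raise the levels by one and reset the counters to zero. If this changes $s$ to $s'$, replace $z_i$ by

$$\max\{\delta,\ z_i(s_i/s_i')^2\}.$$

If a level reaches $J$, stop and report inconsistency.

step$(m,2)$: Find an allocation of $v+w(z)$, put $\theta_j=\theta(\lambda_j)$, and set

$$z_i^{(m)}=\max\Big\{\delta,\ z_i\exp\frac{\gamma\log(\pi_i/z_i)-\sum_j\sigma_j\theta_ja_{ij}}{\Gamma s_i+\gamma}\Big\}.\tag{2.5}$$

step$(m,3)$: Find an allocation $b$ of $X=v+w(z^{(m)})$, with $o$ given by (2.2). For $j\in V$ put $r_j=o_j/b_j\in[0,1)$, where $0/0=0$. Update

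$$\begin{aligned}
v_j&\leftarrow(X_j-b_j-o_j)_+,& c_j&\leftarrow c_j+o_j&&(j\in E),\\
v_j&\leftarrow X_j-b_j+o_j,& c_j&\leftarrow c_j+r_j&&(j\in V),
\end{aligned}$$

$$z_i\leftarrow z_i^{(m)}\exp\frac{\sum_{j\in V}r_jy_ja_{ij}}{4\Gamma^2s_i}.\tag{2.6}$$

The output is $\bar p=\bar z/\sum_i\bar z_i$, where $\bar z=n^{-1}\sum_m z^{(m)}$.

The balances on $V$ stay nonnegative because $b_j-o_j\le X_j/(\Gamma-\Lambda_j)\le X_j$.

*Remark 1.* Each minimization defining an allocation is a separable convex problem on a base polytope. For the second one the polytope is a face of $B(g)$ intersected with a box. Problem (2.4) is a submodular minimization. Both kinds are classical (Fujishige (1980, 2005), Groenevelt (1991)). They do not involve the matrix $(a_{ij})$, and they split into independent problems when (1.1) combines several systems.

By a *round* we mean a bounded number of such subproblems, of products with $(a_{ij})$ or its transpose, and of coordinatewise operations. The algorithm takes $O(nL)$ rounds.

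THEOREM 2.1. *Assume* (1.2), *let $n\le N$, and suppose that $\varepsilon=10^4L^4/n\le1$. If the algorithm reports inconsistency, then $D$ is empty. Otherwise*

$$\begin{aligned}w_S(\bar p)&\le(1+\varepsilon)f(S)\quad\text{for every }S\subset E,\\ w_S(\bar p)&\ge(1-\varepsilon)g(S)\quad\text{for every }S\subset V.\end{aligned}\tag{2.7}$$

*If $D$ is nonempty, then also*

$$I(\bar p\mid\pi)\le(1+\varepsilon)I(\hat\pi\mid\pi)+\varepsilon.\tag{2.8}$$

We prove this in the Appendix.

If $N_0$ satisfies (1.2), so does every larger number. Any accuracy $\varepsilon$ is therefore reached with $L=O(\log(N_0/\varepsilon))$, in

$$O\big(\varepsilon^{-1}\log^5(N_0/\varepsilon)\big)\ \text{rounds}.\tag{2.9}$$

When $D\neq\emptyset$, compactness and the uniqueness of $\hat\pi$ show that $\bar p\to\hat\pi$ as $\varepsilon\to0$.

The theorem also covers weighted intersection of any number of polymatroids.

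COROLLARY 2.1. *Let $f_1,\dots,f_q$ be nondecreasing submodular functions on $k$ elements, vanishing on $\emptyset$. Suppose that their values on singletons and the weights $u_i$ lie in $[1,R]$. Consider maximizing $\langle u,\xi\rangle$ subject to $\xi\ge0$ and $\xi(S)\le f_\nu(S)$ for all $S,\nu$. For $0<\varepsilon<1$, a feasible point within a factor $1-\varepsilon$ of the maximum can be found in $O(\varepsilon^{-1}\log^6(2kqR/\varepsilon))$ rounds, with no subproblem involving more than one $f_\nu$.*

PROOF. Put $p_i=\xi_i/(kR)$, add a cell for the remaining mass, and take $\pi$ uniform. Let $E$ consist of $q$ copies of the ground set, and impose the lower bound $\langle u,\xi\rangle\ge\tau$. A run with accuracy $\varepsilon/4$ either shows that the maximum is below $\tau$, or yields, after division by $1+\varepsilon/4$, a feasible point of value at least $(1-\varepsilon/2)\tau$. The maximum lies in $[1,kR^2]$, so bisection on $\tau$ to precision $\varepsilon/2$ completes the proof. $\square$

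## 3. Application to maximum likelihood estimation

Let $Q$ be a finite partially ordered set and let $C$ be the cone of isotonic vectors on $Q$. Consider the multinomial model

$$p_i\propto\pi_i\exp\sum_{j\in Q}a_{ij}\beta_j,\qquad \beta\in C,\qquad a_{ij}\ge0.\tag{3.1}$$

Unrestricted parameters are isolated points of $Q$. Separate order restrictions correspond to separate components.

Let $\hat p$ be the observed proportions, and assume that $h_j=w_j(\hat p)>0$ for all $j$. Take $E$ and $V$ to be two copies of $Q$, and define

$$f(S)=h(\text{smallest lower set containing }S),\qquad g(S)=h(\text{largest upper set contained in }S).$$

The function $f$ is a weighted coverage function, hence submodular, and $g(S)=h(Q)-f(Q\setminus S)$ is supermodular. Now (1.1) says that $w_S(p)\le h(S)$ on lower sets and $w_S(p)\ge h(S)$ on upper sets. Equivalently, $\langle\beta,w(p)-h\rangle\ge0$ for all $\beta\in C$. This is the form of the constraints (1.4), (2.4) and (2.12) of Gao and Shi (2003). Its duality with (3.1) goes back to Dykstra and Lemke (1988).

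THEOREM 3.1. *Let $0<\varepsilon\le1$ and let $N_0$ be the largest of $3$, $k$, $2|Q|+2$ and the numbers $a_{ij}$, $1/h_j$, $\log(1/\pi_i)$. In the number of rounds* (2.9), *the algorithm gives $\bar p$ such that*

$$\begin{aligned}w_S(\bar p)&\le(1+\varepsilon)h(S)\quad\text{for all lower sets }S,\\ w_S(\bar p)&\ge(1-\varepsilon)h(S)\quad\text{for all upper sets }S.\end{aligned}\tag{3.2}$$

*If the MLE $\tilde p$ exists in* (3.1), *with parameter $\tilde\beta$, then*

$$I(\bar p\mid\tilde p)\le\varepsilon\Big\{1+I(\tilde p\mid\pi)+\sum_jh_j|\tilde\beta_j|\Big\}.\tag{3.3}$$

PROOF. Since $\hat p\in D$, Theorem 2.1 gives (3.2).

The first order conditions for the MLE are $\tilde p\in D$ and $\langle\tilde\beta,w(\tilde p)-h\rangle=0$. Hence, for every $p\in P$,

$$I(p\mid\pi)-I(\tilde p\mid\pi)=I(p\mid\tilde p)+\langle\tilde\beta,w(p)-h\rangle .\tag{3.4}$$

In particular $\tilde p=\hat\pi$. For $\tau>0$, the set $\{\tilde\beta>\tau\}$ is an upper set and $\{\tilde\beta<-\tau\}$ is a lower set. Integrating (3.2) over these sets gives

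$$\langle\tilde\beta,w(\bar p)-h\rangle\ge-\varepsilon\sum_jh_j|\tilde\beta_j|.$$

Now use (2.8) and (3.4). $\square$

For example, take a $2\times2\times K$ table of $M$ observations in which every stratum has positive margins and a positive $(2,2)$ count. Let the odds ratios be isotonic for any partial order on the strata. The statistics are the row totals, the column totals and the $(2,2)$ cells, and $\pi$ is uniform. Then (3.2) takes $O(\varepsilon^{-1}\log^5(KM/\varepsilon))$ rounds. If the strata form a $u\times u$ grid of two ordered covariates, there are $\binom{2u}{u}$ lower sets of strata, and each is fitted to relative accuracy $\varepsilon$.

*Remark 2.* In this setting the vector $\lambda$ is a least squares regression. The sets $\{\lambda>\tau\}$ are tight for the allocation $b$, as shown in the proof of Lemma A.1. Comparing $f_+(S)$ and $g(S)$ with $b(S)$ then shows that, among subsets of $\{\Lambda>\tau\}$, they maximize

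$$X(S)-(1+\tau)f_+(S)\ \text{ on }E,\qquad (\Gamma-\tau)g(S)-X(S)\ \text{ on }V.$$

Since $w>0$, rule (2.4) keeps each $E_l$ a lower set. Since $X>0$, the maximizers above are lower sets on $E$ and upper sets on $V$.

Integrate over $\tau$ and put $h'=(1+1/N)h$. On $E$, $\lambda$ is the antitonic regression of $X_j/h_j'-1$ with weights $h'$. On $V$, it is the isotonic regression of $\Gamma-X_j/h_j$ with weights $h$. Both regressions are subject to $0\le\lambda\le\Lambda$.

## 4. Discussions

Several ingredients come from earlier work.

- Placing a regression inside a scaling step is the idea of Gao and Shi (2003).
- That one base is optimal for all increasing transformations of $\lambda$ is the principle behind Barlow and Brunk (1972) and Fujishige (1980). The ratios $X_j/b_j$ are related to the water levels of Hathcock *et al.* (2024).
- Steps $(m,2)$ and $(m,3)$ form a predictor-corrector scheme, as in Chen and Teboulle (1994) and Nemirovski (2004).
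- Absorbing the prediction error in an entropy term is in the spirit of Sherman (2017) and Li *et al.* (2023).
- Increasing the weights of violated constraints is the familiar multiplicative weights principle.

The difficulty specific to (1.1) is that an index has no right-hand side of its own. The share $b_j$ can move from one index to another, so a set $S$ might be violated at every step through a different member. Rule (2.4) prevents this for upper bounds, and the choice among the minimizers of (2.3) prevents it for lower bounds. In this way $|E|+|V|$ weights control all the inequalities.

The result has limits. It concerns the new procedure and gives no rate for the original iteration of Gao and Shi. The output is an average and need not belong to (3.1). Arithmetic and subproblems are assumed exact, and the constants were chosen for the proof, with no claim of practical efficiency. If signed coefficients are first shifted to be nonnegative, the relative errors refer to the shifted constraints.

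## Appendix

In Lemmas A.1–A.4 we assume $D\ne\emptyset$ and take $x$ from Lemma 1.2. Define

$$H(v)=\max_{\mu\in[0,J]^E}\big\{\langle\theta(\mu),v_E\rangle-f_+[\chi(\mu)]\big\}
+\max_{0\le\mu\le\Lambda_V}\big\{g[\omega(\mu)]-\langle\theta(\mu),v_V\rangle\big\},$$

$$\Phi=\Gamma\sum_is_i\,d(x_i\mid z_i)+H(v),$$

where the subscripts $E$ and $V$ denote restriction. Taking $\mu=0$ shows that $H\ge0$, so $\Phi\ge0$.

LEMMA A.1. *Let $z,v,\theta_j$ be as in step$(m,2)$, and let $w=w(z)$ and $w'=w(z^{(m)})$. Let $o$ and the new balance $v'$ be as in step$(m,3)$. Then*

$$H(v')+\sum_j(y_j-1)o_j\le H(v)+\sum_j\sigma_j\theta_j\{w_j'-w_j(x)\}+\Gamma\sum_jy_j\,d(w_j'\mid w_j).$$

PROOF. Let $(b,\lambda)$ belong to the allocation of $X=v+w$, and $(b',\lambda')$ to that of $X'=v+w'$.

The function $\psi_j$ is convex and differentiable in $b_j$. Its derivative is $-(\theta+\chi)(\lambda_j)$ on $E$ and $(\theta+\omega)(\lambda_j)$ on $V$. Both $\theta+\chi$ and $\theta+\omega$ vanish at 0 and increase strictly on $[0,J]$. By optimality and Lemma 1.1(iii), the sets $\{\lambda>\tau\}$ in $E$ and in $V$ are tight. Consequently

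$$G(X)=\sum_j\sigma_j\theta_jX_j-f_+[\theta(\lambda_E)]-f_+[\chi(\lambda_E)]+g[\theta(\lambda_V)]+g[\omega(\lambda_V)].$$

Integrating the inequalities of Lemma 1.2 gives $f_+[\theta(\lambda_E)]\ge\sum_E\theta_jw_j(x)$ and $g[\theta(\lambda_V)]\le\sum_V\theta_jw_j(x)$. Thus

$$G(X)\le H(v)+\sum_j\sigma_j\theta_j\{w_j-w_j(x)\}.\tag{A.1}$$

Next, the function $u\mapsto\psi_j(u,b_j)$ is continuously differentiable, with derivative $\sigma_j\theta_j$ at $X_j$. Its second derivative is zero where the maximizer in (2.1) is truncated. Elsewhere $u\le\Gamma b_j$, and the second derivative is at most $y_j/b_j\le\Gamma y_j/u$. Also

$$\int_{X_j}^{X_j'}\frac{X_j'-u}{u}\,du=d(X_j'\mid X_j)\le d(w_j'\mid w_j)$$

by the log-sum inequality, since $v_j\ge0$. Using $b$ as a candidate in (2.3), Taylor's formula gives

$$G(X')\le G(X)+\sum_j\sigma_j\theta_j(w_j'-w_j)+\Gamma\sum_jy_j\,d(w_j'\mid w_j).\tag{A.2}$$

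Finally, bound $H(v')$ by using $f_+[u]\ge\langle b_E',u\rangle$ and $g[u]\le\langle b_V',u\rangle$. The maximization then separates over $j$.

For $j\in E$ we have $v_j'=b_j'\lambda_j'$. Hence $\theta(\mu)v_j'-b_j'\chi(\mu)$ is largest at $\mu=\lambda_j'$, where it equals $\psi_j(X_j',b_j')-(y_j-1)o_j$.

For $j\in V$ we maximize $b_j'\omega(\mu)-\theta(\mu)v_j'$ over $[0,\Lambda_j]$. If $o_j=0$, the maximum is $\psi_j(X_j',b_j')$ by definition. If $o_j>0$, then $\lambda_j'=\Lambda_j$ and $v_j'=(J-\Lambda_j)(b_j'-o_j)$. The maximum is therefore at $\Lambda_j$, and it equals $\psi_j(X_j',b_j')-(y_j-1)o_j$.

So $H(v')+\sum_j(y_j-1)o_j\le G(X')$. Combine this with (A.1) and (A.2). $\square$

LEMMA A.2. *Steps $(m,2)$ and $(m,3)$ together change $\Phi$ by at most*

$$\gamma\{F(x)-F(z^{(m)})\}-\frac12\sum_{j\in E}y_jo_j-\frac1{4\Gamma}\sum_{j\in V}r_jy_jw_j(x).$$

PROOF. The vector $z'=z^{(m)}$ minimizes

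$$\gamma F(\zeta)+\sum_j\sigma_j\theta_jw_j(\zeta)+\Gamma\sum_is_i\,d(\zeta_i\mid z_i)$$

over $\zeta\ge\delta$. Since $x\ge\delta$, the first order condition gives

$$\begin{aligned}\Gamma\sum_is_i\{d(x_i\mid z_i')-d(x_i\mid z_i)\}\le{}&\gamma\{F(x)-F(z')\}+\sum_j\sigma_j\theta_j\{w_j(x)-w_j'\}\\&-\Gamma\sum_is_i\,d(z_i'\mid z_i).\end{aligned}$$

The log-sum inequality gives $\sum_jy_jd(w_j'\mid w_j)\le\sum_is_id(z_i'\mid z_i)$. Add Lemma A.1 and use $y_j-1\ge y_j/2$. Before (2.6), the change in $\Phi$ is thus at most

$$\gamma\{F(x)-F(z')\}-\frac12\sum_{j\in E\cup V}y_jo_j.$$

The exponent $t_i$ in (2.6) lies in $[0,1]$, so $e^{t_i}-1\le2t_i$. That update changes $\Phi$ by

$$\Gamma\sum_is_i\{z_i'(e^{t_i}-1)-x_it_i\}\le\frac1{4\Gamma}\sum_{j\in V}r_jy_j\{2w_j'-w_j(x)\}.$$

If $r_j>0$, then $w_j'\le X_j'\le\Gamma b_j'$. Hence $r_jw_j'\le\Gamma o_j$, and the lemma follows. $\square$

LEMMA A.3. *With $T=T^+\cup T^-$, stage $l$ of step$(m,1)$ changes $\Phi$ by at most*

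$$e^l\Big\{4L\Gamma\,w_T(x)-\frac\Gamma2w_T(z)+2J\,g(T^-;V_l)\Big\},$$

*where $z$ and $V_l$ are taken before the stage.*

PROOF. Let $\Delta_i=s_i'-s_i=(e-1)e^l\sum_{j\in T}a_{ij}$, so that $s_i'\le es_i$. Since $x_i\ge\delta$, truncation at $\delta$ does not increase $d(x_i\mid\cdot)$. Without the truncation, the change in $s_id(x_i\mid z_i)$ is

$$\Delta_ix_i\Big(\log\frac{x_i}{z_i}-1\Big)+2s_i'x_i\log\frac{s_i'}{s_i}-\frac{s_i}{s_i'}\Delta_iz_i
\le\Delta_i\Big\{(L-1+2e)x_i-\frac{z_i}e\Big\}.$$

As $L-1+2e\le2L$, summing over $i$ and multiplying by $\Gamma$ gives the first two terms.

Only the second maximum in $H$ depends on the levels. Let $\mu$ be admissible after the stage, and let $\mu^\circ$ be its truncation at the old levels. Their level sets differ only for $l\le\tau<l+1$, and there

$$\{\mu^\circ>\tau\}=\{\mu>\tau\}\setminus T^-\subset V_l.$$

By Lemma 1.1(i) and the monotonicity of $g$,

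$$g[\omega(\mu)]-g[\omega(\mu^\circ)]\le\{\omega(l+1)-\omega(l)\}\,g(T^-;V_l)\le2Je^lg(T^-;V_l).$$

Since $v\ge0$, this bounds the increase of $H$. $\square$

LEMMA A.4. *No level reaches $J$, and $F(\bar z)\le F(x)+5L\Gamma/n$.*

PROOF. Initially $s_i\le\gamma+eN^2\le2\gamma$ and $d(x_i\mid\delta)\le Lx_i$. Also

$$H(0)=\omega(1)g(V)\le2Jw_V(x)\le4JN^2.$$

So the initial value of $\Phi$ is at most $5L\Gamma\gamma$.

Sum Lemmas A.2 and A.3 until the algorithm ends or stops. When $j$ leaves level $l$, its counter is the sum of its values $o_j$, or $r_j$, over the steps spent at that level. In all those steps $y_j=e^l$.

Consider $E$ first. The negative terms belonging to the promotion of $T^+$ have total size

$$\tfrac12e^l\{c(T^+)+\Gamma w_{T^+}(z)\}\ge8L\Gamma e^lf_+(T^+;E_l),$$

because the maximum in (2.4) is nonnegative. Over all promotions from level $l$, these lower bounds telescope to $8L\Gamma e^lf_+(E_l)$, where $E_l$ is now the final set. The positive terms total $4L\Gamma e^lw_{E_l}(x)\le4L\Gamma e^lf_+(E_l)$.

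On $V$, the negative terms at level $l$ have total size at least

$$\frac{M_2}{4\Gamma}e^lw_{V_l}(x)=10L\Gamma e^lw_{V_l}(x).$$

The positive terms total $e^l\{4L\Gamma w_{V_l}(x)+2Jg(V_l)\}\le6L\Gamma e^lw_{V_l}(x)$.

Since $\Phi\ge0$, we obtain

$$4L\Gamma\sum_{l=1}^{J-1}e^l\{f_+(E_l)+w_{V_l}(x)\}+\gamma\sum_m\{F(z^{(m)})-F(x)\}\le5L\Gamma\gamma .\tag{A.3}$$

Suppose that a level reaches $J$. By (1.2), the braces in the first sum are at least $\delta/N$ for $l=J-1$. Using $F\ge0$ and $nF(x)\le2N^2$, we get

$$e^{J-1}\delta\le N^4\Big(\frac54+\frac{N^2}{2L\Gamma}\Big)\le N^6.$$

But $e^{J-1}\delta=e^{2L-1}\ge N^{10}/e$, a contradiction. The second assertion follows from (A.3) and the convexity of $F$. $\square$

The next two lemmas assume only that all $n$ steps are completed, so that all levels stay below $J$. Write $w^{(m)}=w(z^{(m)})$, and let $E_l^m$ and $V_l^m$ be the sets in force after step$(m,1)$.

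LEMMA A.5. *For every $S\subset E$,*

$$\sum_{m=1}^nw^{(m)}(S)\le\{n+J+JM_1(1+2\Gamma)\}f_+(S).$$

PROOF. In step$(m,3)$ the new balance satisfies $X_j\le b_j+o_j+v_j'$ and $v_j'\le Jb_j$. Summing over $m$, it suffices to show that the total of the $o_j$, $j\in S$, recorded at a given level $l$ is at most $M_1(1+2\Gamma)f_+(S)$.

Compare $T^+$ with its supersets in (2.4). Later stages of step$(m,1)$ do not change $E_l$ or the counters at level $l$, and they can only decrease $z$. Hence, at the end of that step,

$$c(T)+\Gamma w_T(z)\le M_1f_+(T;E_l^m)\quad\text{for }T\subset\{j\in E;\Lambda_j=l\}.\tag{A.4}$$

Now let $T\subset E\setminus E_l^m$ be arbitrary, and apply (A.4) to its part at each level $l'\le l$. The set $E_{l'}^m$ contains $E_l^m$ and all the parts of $T$ at levels above $l'$. By Lemma 1.1(i), the right-hand sides therefore sum to at most $M_1f_+(T;E_l^m)$.

The exponent in (2.5) is at most $(\gamma L+s_i-\gamma)/(\Gamma s_i)\le L/\Gamma$, so $z^{(m)}\le2z$. It follows that

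$$w^{(m)}(T)\le\frac{2M_1}\Gamma f_+(T;E_l^m)\quad\text{for }T\subset E\setminus E_l^m.\tag{A.5}$$

Put $\rho=1-1/\Gamma$. Whenever $v_j'>0$, we have $v_j'=b_j\lambda_j$ and $X_j\ge b_j(1+\lambda_j)$. Hence $v_j'\le\rho X_j$, and the amounts written off in step $m$ satisfy

$$o_j\le X_j\le\sum_{\nu=0}^{m-1}\rho^\nu w_j^{(m-\nu)}.\tag{A.6}$$

Let $T_m$ consist of those $j\in S$ whose last execution of step$(\cdot,3)$ at level $l$ is in step $m$. These sets are disjoint, and $T_m\subset E_l^{m+1}$ for $m<n$. Use (A.4) for the amounts written off before step $m$, and (A.5) and (A.6) for step $m$ itself. The total recorded on $T_m$ at level $l$ is at most

$$M_1f_+(T_m;E_l^m)+\frac{2M_1}\Gamma\sum_{\nu=0}^{m-1}\rho^\nu f_+(T_m;E_l^{m-\nu}).$$

Fix $\nu$, and let $m$ run through one residue class modulo $\nu+1$. The set $E_l^{m-\nu}$ contains every earlier $T_{m'}$ of that class. By Lemma 1.1(i), the terms $f_+(T_m;E_l^{m-\nu})$ of the class sum to at most $f_+(S)$. Hence

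$$\sum_{m>\nu}f_+(T_m;E_l^{m-\nu})\le(\nu+1)f_+(S).$$

Since $\sum_{\nu\ge0}(\nu+1)\rho^\nu=\Gamma^2$, the required bound follows. $\square$

LEMMA A.6. *For every $S\subset V$,*

$$\sum_{m=1}^nw^{(m)}(S)\ge\{n-J(M_2+1)\}g(S).$$

PROOF. Consider the allocation $b$ of step$(m,3)$, and let $U(j)$ be the smallest tight subset of $V$ containing $j$. We claim that if $\Lambda_j=l$ and $r_j>0$, then every $j'\in U(j)$ satisfies

$$\Lambda_{j'}>l,\qquad\text{or}\qquad\Lambda_{j'}=l\ \text{ and }\ r_{j'}\ge r_j.\tag{A.7}$$

Indeed, a small amount can be moved from $b_j$ to $b_{j'}$ without leaving $B(g)$. If $\lambda_{j'}<l=\lambda_j$, the move lowers the objective in (2.3), which is impossible. The only other way for (A.7) to fail is that $\lambda_{j'}=\Lambda_{j'}=l$ and $r_{j'}<r_j$. The move then leaves the objective in (2.3) unchanged. At both indices the derivative of $o^2/X$ with respect to $b$ is $2r/\{(1-r)(\Gamma-l)\}$, which increases strictly with $r$. So the move lowers $\sum_Vo_j^2/X_j$, contrary to the choice of the allocation.

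Fix $\tau\in(0,1)$. For $1\le l<J$ put

$$Z_l=\{j\in V;\Lambda_j=l,\ r_j>\tau\},\qquad U_l=\bigcup\{U(j);\ \Lambda_j\ge l,\ r_j>\tau\},$$

and let $U_0=V$ and $Z_0=U_J=\emptyset$. The sets $U_l$ are tight and decrease with $l$. By (A.7),

$$Z_l\subset U_l\subset Z_l\cup V_l^m\qquad(1\le l<J).$$

The sets $S_l=(S\cap U_l)\setminus(U_{l+1}\cup Z_l)$, $0\le l<J$, partition $\{j\in S;r_j\le\tau\}$. Tightness and Lemma 1.1(i) give

$$\begin{aligned}b(S_l)&\ge g(S_l;U_{l+1})\ge g\big((S\cap U_l)\setminus Z_l\big)-g(S\cap U_{l+1})\\
&\ge g(S\cap U_l)-g(S\cap U_{l+1})-g(S\cap Z_l;S\cap V_l^m),\end{aligned}\tag{A.8}$$

where the last term is zero for $l=0$.

For fixed $l\ge1$, the sets $S\cap V_l^m$, $m=1,\dots,n$, form a chain. By Lemma 1.1(ii), the restriction of $g$ to $S$ has a base $\alpha^l$, not depending on $m$ or $\tau$, for which they are all tight. Then

$$g(S\cap Z_l;S\cap V_l^m)\le\alpha^l(S\cap Z_l).$$

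Sum (A.8) over $l$ and integrate over $\tau$. This gives

$$\sum_{j\in S}(1-r_j)b_j\ge g(S)-\sum_{l=1}^{J-1}\ \sum_{j\in S,\ \Lambda_j=l}\alpha_j^lr_j.\tag{A.9}$$

In step $m$ the balance $v_j$ changes by $w_j^{(m)}-(1-r_j)b_j$. It starts at zero and stays nonnegative. So $\sum_mw^{(m)}(S)$ is at least the sum over $m$ of the left side of (A.9). The values $r_j$ recorded by one index at one level total at most $M_2+1$. Since $\alpha^l\ge0$ and $\alpha^l(S)=g(S)$, the lemma follows. $\square$

PROOF OF THEOREM 2.1. The first assertion follows from Lemma A.4. Suppose that all steps are completed, and let $\eta=\varepsilon/8=1250L^4/n$. Then $1/N\le\eta\le1/8$.

Since $J=3L$ and $\Gamma\le19L/6$, both $J+JM_1(1+2\Gamma)$ and $J(M_2+1)$ are at most $n\eta$. By Lemmas A.5 and A.6,

$$w_S(\bar z)\le(1+\eta)^2f(S)\quad(S\subset E),\qquad w_S(\bar z)\ge(1-\eta)g(S)\quad(S\subset V).$$

The two appended indices show that $\kappa=\sum_i\bar z_i$ lies in $[1-\eta,(1+\eta)^2]$. Dividing by $\kappa$ gives (2.7).

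If $D\ne\emptyset$, Lemmas 1.2 and A.4 give $F(\bar z)\le I(\hat\pi\mid\pi)+\eta$. Finally,

$$F(\bar z)=\kappa I(\bar p\mid\pi)+d(\kappa\mid1)\ge(1-\eta)I(\bar p\mid\pi),$$

which proves (2.8). $\square$
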